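# Dominant Arms in Bandit Problems with Multiple Plays

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

When one arm of a bandit is played in each period, the theorem of Gittins and Jones (1974) ranks the arms once and for all: an optimal strategy uses an arm whose index is highest. Sundaram (2003, Section 5) asks whether this ranking still governs a decision-maker who plays $k\ge2$ arms in each period, and gives a three-armed example in which it does not. The reversal in that example is a mild one. The arm passed over has index $8/5$. The arm used in its place has index $28/19$, and it has the larger current reward. This paper asks how severe the reversal can be.

Much of the other work on multiple plays identifies circumstances in which the ranking is reliable. Pandelis and Teneketzis (1999) prove that the $k$ highest indices are optimal when distinct index levels are separated by a factor of order $1/(1-\delta)$, where $\delta$ is the discount factor. Bergemann and Välimäki (2001) obtain an index characterization when there is an unlimited supply of *a priori* identical arms. Glazebrook and Wilkinson (2000) bound the loss from index-based strategies.

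We examine the least controversial part of the ranking. Suppose the expected rewards of the "ordinary" arms always lie in $[0,1]$. Call a further arm *dominant* if it pays a known constant $s>1$ whenever it is played. Such an arm beats every ordinary arm in current reward, in Gittins index, and under complete information. One would expect it to be played whenever there is room for it. To our knowledge, this has been neither proved nor refuted. It turns out to be false, and we identify exactly when it fails.

Let there be $b<k$ dominant arms, paying $s_1\le\dots\le s_b$, and let $1\le j\le b$. Our main result (Theorems 3.2 and 4.1) is that *some problem has an optimal action leaving at least $j$ of them idle if, and only if,*

$$s_1+\dots+s_j<k-b.$$

Thus a single dominant arm is always played when $k=2$. For larger $k$, it is sure to be played if it pays at least $k-1$ times the best that any other arm can offer, and no smaller multiple suffices. Below this threshold, the dominant arm may be left idle for any prescribed number of consecutive periods, with probability close to one. During those periods, all $k$ plays go to arms that are *known* to be nearly worthless. The examples belong to the classical Bayesian framework: the arms are independent, and each yields i.i.d. payoffs from one of finitely many possible distributions.

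The explanation has two parts. First, with several plays, the best order in which to use good arms depends on the poor arms held in reserve, so information about the poor arms has value. Second, that information may be useful only in complete batches. If a batch requires $k$ observations, then $k-1$ plays collect it in two periods and $k$ plays collect it in one. The last play then saves a period for the entire operation.

The examples use very many arms and a discount factor very close to one. Their mean payoffs lie in $[0,1]$, but their realized payoffs do not. They concern the form of optimal strategies, and we do not claim that a large fraction of the value is at stake. Indeed, a single dominant arm is idle for a discounted share of time of at most $(\ln k)/(s-1)$ (Theorem 5.2).

Several of our tools are borrowed. We measure losses against the Lagrangian bound of Whittle (1988), in the spirit of the fair charges of Weber (1992). Formula (A.2) is an instance of the retirement formula of Whittle (1980). The tree in section 4 is the pointer-chasing device of communication complexity (see Nisan and Wigderson, 1993). That information can have increasing returns goes back to Radner and Stiglitz (1984). The work here lies in making these effects arise among independent arms with additive rewards, at exactly the size the upper bound permits.

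Section 2 sets out the model. Section 3 proves that the displayed condition is necessary, and section 4 that it is sufficient. Section 5 compares temporary with prolonged idleness. One lemma is proved in the Appendix.

# 2 Bandit Problems with Multiple Plays

## 2.1 Description of the Framework

There are finitely many arms, at least $k\ge 2$ in number. In each period $t=0,1,\dots$, the decision-maker selects an *action*, which is a set $C$ of exactly $k$ arms. An arm $i\in C$ in state $x_i$ yields the reward $r_i(x_i)$ and makes a Markov transition, independently of the other arms. Arms outside $C$ are *idle* and keep their states. Rewards are discounted by $\delta\in(0,1)$.

We write $r(x,C)=\sum_{i\in C}r_i(x_i)$. The worth of a strategy $\sigma$ is $W(\sigma)$, and the value function is $V$. The *Gittins index* of an arm, in units of reward per period, is the supremum over stopping times $\tau\ge1$ of $E\sum_{t<\tau}\delta^tr_i(x_{it})/E\sum_{t<\tau}\delta^t$. The Gittins-Jones Theorem states that, with a single play, it is optimal always to select an arm of maximal index.

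The arms are of two kinds.

1. There are $b<k$ *dominant* arms, with constant rewards $1<s_1\le\dots\le s_b$.
2. The other arms are *ordinary*: their rewards lie in $[0,1]$ in every state.

Let $m=k-b$. For a set $D$ of dominant arms, $s(D)$ is the sum of their rewards, and $S=s_1+\dots+s_b$.

## 2.2 Classical Arms

An arm is *classical* if it has an unknown type, drawn from a known prior, and its payoffs are i.i.d. given the type. Its state is the posterior, and its reward is the posterior mean payoff. Types are independent across arms. A classical arm is ordinary if each of its possible types has mean in $[0,1]$. Our upper bounds hold for arbitrary Markovian arms, while our examples use only classical ones.

# 3 Optimal Strategies and Dominant Arms

## 3.1 Markovian Optimal Strategies

The value function satisfies the Bellman equation

$$V(x)=\max_C\,\{r(x,C)+\delta EV(x')\},$$

where $x'$ is the next state (Sundaram, 2003, Theorem 5.1). We call the maximizers *optimal actions*. A strategy is optimal exactly when it almost surely uses only such actions, and randomization cannot raise the value.

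**Lemma 3.1** *A strategy, possibly randomized, that plays at most $k$ arms in each period is worth at most $V$.*

**Proof** Draw in advance the sequence of states through which each arm will pass. Given such a strategy $\sigma$, let $\sigma'$ play the arms that $\sigma$ would play, and enough others to make up $k$. At every date, $\sigma'$ has played each arm at least as often as $\sigma$, so it has the information needed to compute the choices of $\sigma$. It collects each reward no later than $\sigma$ does, and rewards are non-negative. $\square$

## 3.2 A Bound on the Rewards of Idle Dominant Arms

**Theorem 3.2** *If an optimal action leaves a non-empty set $D$ of dominant arms idle, then $s(D)<m$.*

**Proof** We may take $D$ to be the set of all dominant arms left idle by the optimal action $C$. Then $C$ contains $m+|D|$ ordinary arms. Split them into sets $C_1$ and $C_2$ of sizes $m$ and $|D|$, and choose $D'\subseteq D$ of size $\min\{|D|,m\}$.

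Consider spreading $C$ over two periods. In the first, play $C_1$ and all dominant arms. In the second, play $C_2$, the dominant arms outside $D$, and $D'$; these number $b+|D'|\le k$. The resulting state has the same distribution as the state $x'$ that follows $C$. By Lemma 3.1,

$$V(x)\ge r(x,C_1)+S+\delta\,[r(x,C_2)+S-s(D)+s(D')]+\delta^2EV(x').$$

Since $C$ is optimal, we also have $V(x)=r(x,C_1)+r(x,C_2)+S-s(D)+\delta EV(x')$. Subtract, and use $r(x,C_2)\le|D|$ and $(1-\delta)V\le S+m$, to obtain

$$0\ge(1-\delta)\,[s(D)-|D|]+\delta\,[s(D')-m].$$

The first bracket is positive, so $s(D')<m$. This forces $|D'|<m$, and therefore $D'=D$. $\square$

In particular, when $m=1$ every optimal action contains all the dominant arms.

# 4 Optimal Strategies that Leave Dominant Arms Idle

The following converse to Theorem 3.2 is the main result of the paper.

**Theorem 4.1** *Let $k$, $b$ and $s_1,\dots,s_b$ be given, with $m\ge2$. Let $j\in\{0,\dots,b\}$ satisfy $s_1+\dots+s_j<m$. For every integer $T\ge1$ and every $\epsilon>0$, there are a discount factor and finitely many classical arms, each with finitely many types whose means lie in $[0,1]$, such that every optimal strategy has the following property with probability at least $1-\epsilon$. In each of the first $T$ periods,*

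*(a) exactly $j$ dominant arms are idle, and*

*(b) every ordinary arm that is played is known to have mean at most $\epsilon$.*

*In the first period, (a) and (b) hold with certainty.*

**Remark** When $j\ge1$, the condition $m\ge2$ follows from the other hypotheses.

We prove the theorem in three stages. We first describe the arms. We then study a decision-maker who is given some extra information at the outset. Finally, we compare the costs of different ways of acquiring that information.

## 4.1 The Arms

Put

$$s^*=s_1+\dots+s_j,\qquad K=m+j,\qquad g=\min\{m-s^*,1\}>0.$$

We may assume that $16Tk\epsilon\le g$. Five parameters will be chosen, in the following order: a small probability $\alpha$, large integers $N$ and $G$, a small probability $\pi$, and a small number $\lambda$ whose reciprocal is an integer. Set

$$n=GN^{KT},\qquad h=\lambda^{2n},\qquad \delta=1-h.$$

Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$ with the other parameters fixed.

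**Payoffs.** An arm with *label* $q\in\{1,\dots,N\}$, *mean* $\theta\in[0,1]$ and known *rate* $\rho<1/2$ pays

$$2q\ \text{ with probability }1-\rho,\qquad \frac{\theta-2q(1-\rho)}{\rho}\ \text{ with probability }\rho.$$

This distribution has mean $\theta$. The second payoff is negative and identifies $(q,\theta)$, because $2(1-\rho)>1$. Thus the first play reveals the label. Each play reveals the mean with probability $\rho$, in which case we say that the arm is *resolved*. Nothing else is learnt.

**Signal arms.** Take a rooted tree of depth $T$ in which the children of each internal node are indexed by $\{1,\dots,N\}^K$. Attach $K$ *signal arms* to each internal node, and let $n'$ be their total number. There are $P=n'N$ pairs $(i,q)$ consisting of a signal arm and a label. Put $\eta=\epsilon/(2P)$, and assign to the pairs distinct numbers $a(i,q)\in\{\eta,2\eta,\dots,P\eta\}$.

Signal arm $i$ has rate $h$ and a uniformly distributed label $z_i$. Given the label, its mean is equally likely to be $\frac32a(i,z_i)$ or $0$. All these means are at most $\epsilon$.

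The labels determine the *true path*: start at the root, and at each node move to the child indexed by the labels of that node's arms. Conversely, a leaf $w$ prescribes a label for each signal arm on the path leading to $w$. Say that $w$ *excludes* $(i,q)$ if it prescribes for arm $i$ a label other than $q$. The true leaf is the only leaf that excludes none of the pairs $(i,z_i)$.

**Candidates.** Attach $G$ arms, called *candidates*, to each leaf $w$. There are $n$ candidates in all. With probability $1-\alpha$, a candidate is a *dud* and always pays $0$. Otherwise it is *viable*, with label $1$ and rate $\lambda h$. One play shows whether it is viable.

With probability $1-\epsilon$, a viable candidate is *good* and has mean $1$. With probability $\epsilon$, it is *poor*, and its mean $Y\in[0,\epsilon]$ is drawn as follows.

- With probability $1-\pi$, set $Y=0$.
- With probability $\pi$, draw a pair $(i,q)$ uniformly. If $w$ excludes it, set $Y=a(i,q)$. If not, set $Y=a(i,q)\pm\eta$, with equally likely signs.

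The expectation of $Y$ does not depend on $w$. All unresolved viable candidates therefore have the same reward $\bar r\in[1-\epsilon,1)$. The candidates at the true leaf are called *matched*.

## 4.2 The Informed Problem

Let $\omega$ list the labels of all signal arms and the set $J$ of viable candidates. The *informed problem* is the bandit problem obtained by conditioning on $\omega$. Its state $x$ records the resolved arms and their means. Denote its initial state by $x^0$ and its value function by $V_\omega$. The *regret* of an action is

$$\Delta(x,C)=V_\omega(x)-r(x,C)-\delta EV_\omega(x')\ge0.$$

Define $\gamma$ by

$$\gamma-\bar r=\delta\lambda(1-\epsilon)(1-\gamma),\tag{4.1}$$

so that $\bar r\le\gamma<1$ and $\gamma=\bar r+O(\lambda)$. Call an arm *low* if it is a signal arm, a dud, or a candidate known to be poor. Low arms have rewards at most $\epsilon$. The *loss* of an action is

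$$L(x,C)=\sum_{\text{idle dominant}}(s_i-\gamma)+\sum_{\text{idle, known good}}(1-\gamma)+\sum_{\text{played low}}(\gamma-r_i(x_i)).\tag{4.2}$$

Every term is positive, and $L\le\Lambda:=S+n+k$.

**Lemma 4.2** *We always have $\Delta\le(k+1)\Lambda$. Moreover, given $N$ and $G$, there are $\pi>0$ and $c_0>0$ such that the following hold for all small $\lambda$, and every $\omega$ with at least $m$ viable matched candidates.*

*(a) $\Delta(x^0,C)=L(x^0,C)+O(\lambda)$ for every action $C$.*

*(b) $\Delta(x^0,C)=0$ if $C$ consists of the dominant arms and $m$ viable matched candidates. For every other action, $\Delta(x^0,C)\ge c_0\lambda^{n-1}$.*

**Proof** See Appendix A. $\square$

The advantage of matched candidates in part (b) is minute. However, it accrues over an effective horizon of $1/h=\lambda^{-2n}$ periods, so locating the true leaf is worth any bounded cost.

## 4.3 The Cost of Finding the True Leaf

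We return to the original problem. A strategy $\sigma$ for it is also a strategy in each informed problem. By telescoping,

$$W(\sigma)=EV_\omega(x^0)-R(\sigma),\qquad\text{where }R(\sigma)=E\sum_{t\ge0}\delta^t\Delta(x_t,C_t).$$

Optimal strategies are therefore those that minimize $R$.

The *current node* in a period is the first node on the true path that still has an unplayed signal arm. It is determined by the history. An action is *proper* if it consists of the $K$ arms of the current node and $b-j$ dominant arms.

Fix a history of fewer than $T$ periods in which all actions were proper and no arm was resolved. We will show that every optimal action after this history is proper. This proves the theorem: proper actions satisfy (a) and (b), and the probability of a resolution in the first $T$ periods is at most $kTh\le\epsilon$ for small $\lambda$.

Condition on the history and restart the clock. Let $T'\in\{1,\dots,T\}$ be the number of internal nodes remaining on the true path. The informed state is still $x^0$, and all unplayed arms retain their priors.

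Let $\mathcal E$ be the event that at least $m$ matched candidates are viable, and put $p_G=1-\Pr(\mathcal E)$. For fixed $\alpha$, $p_G$ tends to zero exponentially fast in $G$.

Put $H=\lambda^{-n}$. Given a strategy, list the matched candidates in the order in which they are first played during the first $H$ periods. Break ties in a fixed order, and place the unplayed ones last in that order. The choice of an untried arm cannot depend on its viability, so the viability indicators along the list are i.i.d. with mean $\alpha$. Extend them to an infinite i.i.d. sequence, and let $\nu$ be the number of duds that precede the $m$-th viable entry. The law of $\nu$ is negative binomial, and depends only on $m$ and $\alpha$. On $\mathcal E$ we have $\nu\le G$.

**Claim 4.3** *There is a strategy $\sigma^*$ with*

$$R(\sigma^*)\le T'(m+s^*)+\gamma E\nu+p_G\,(T+G+n+n')(k+1)\Lambda+O(\lambda).$$

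**Proof** The strategy has three phases.

1. For $T'$ periods, play the arms of the current node and the $b-j$ best dominant arms.
2. Play all dominant arms and all viable matched candidates found so far. Give the remaining plays to untried matched candidates, until $m$ viable ones have been found.
3. Play the dominant arms and these $m$ candidates.

If an arm is resolved, or if phase 2 runs short of untried candidates, abandon this plan. Play every ordinary arm at least once, which takes at most $n+n'$ periods and reveals $\omega$. Then follow an optimal informed strategy, which has no regret.

Outside $\mathcal E$, at most $T+G+n+n'$ periods have positive regret. This gives the third term of the bound.

On $\mathcal E$, the plan is abandoned only after a resolution. The expected discount factor at that date is at most $kTh+m\lambda h/(1-\delta)=O(\lambda)$, so abandonment contributes $O(\lambda)$. Until then the state is $x^0$. Each period of phase 1 has loss at most $s^*-j\gamma+K\gamma\le m+s^*$. Phase 2 lasts at most $G$ periods and plays at most $\nu$ duds, each with loss $\gamma$. Lemma 4.2(a) converts these losses into regrets, and phase 3 has no regret by Lemma 4.2(b). $\square$

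**Claim 4.4** *Let $p=p_G+2Tk/N$. If the first action of $\sigma$ is not proper, then*

$$R(\sigma)\ge T'(m+s^*)+\gamma E\nu+\tfrac34g-(2Tm+1)(2Tk\alpha+p)-\sqrt{pE\nu^2}-O(\lambda).$$

**Proof** Let $\tau$ be the smaller of $2T$ and the number of periods taken to play all remaining signal arms on the true path. We define two exceptional events.

Let $\mathcal G$ be the event that, in some period $t<\tau$, the strategy plays a matched candidate, or a signal arm on the true path beyond the current node. Given the history, the current node has an unplayed arm whose label is uniform. A given deeper node or leaf lies on the true path for at most one value of that label. Hence $\Pr(\mathcal G)\le2Tk/N$.

Let $\mathcal F$ be the event that a viable candidate is played in some period $t<\tau$. Then $\Pr(\mathcal F)\le2Tk\alpha$.

*Loss before $\tau$.* Suppose that neither event occurs. Every ordinary arm played before $\tau$ is then low. By (4.2), a period in which $D$ is the set of idle dominant arms has loss at least

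$$s(D)-|D|\gamma+(m+|D|)(\gamma-\epsilon)\ \ge\ m+s(D)-2k\epsilon.$$

The corrections $2k\epsilon$ add up to at most $4Tk\epsilon\le g/4$. Set them aside for the moment.

None of a node's arms has been played when it becomes current. If the node is completed in one period, at least $j$ dominant arms are idle, and the loss is at least $m+s^*$. If it takes two or more periods, the loss is at least $2m\ge m+s^*+g$. Since the first action is not proper, the first node either takes two or more periods, or takes one period with at least $j+1$ dominant arms idle. In both cases it costs at least $m+s^*+g$.

If the path is not completed by $\tau$, then $\tau=2T$, and the loss is at least $2Tm\ge T'(m+s^*)+g$. Restoring the corrections, the loss before $\tau$ is in every case at least

$$X:=T'(m+s^*)+\tfrac34g\ \le\ 2Tm+1.$$

*Total regret.* Now suppose that $\mathcal E$ occurs, that $\mathcal G$ does not, and that no arm is resolved in the first $H$ periods. We claim that, for small $\lambda$,

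$$\sum_{t<H}\Delta(x^0,C_t)\ge X\,1_{\mathcal F^c}+\gamma\nu-O(\lambda).\tag{4.3}$$

Suppose first that fewer than $m$ viable matched candidates are played in these periods. By Lemma 4.2(b), the left side is at least $Hc_0\lambda^{n-1}=c_0/\lambda$, while the right side is bounded.

Otherwise, at least $\nu$ matched duds are played. These plays occur at or after $\tau$, because $\mathcal G$ fails, and each adds $\gamma$ to the loss. Apply Lemma 4.2(a) to the periods before $\tau$ and the periods in which these duds are first played. There are at most $2T+G$ such periods, and the regret in all others is non-negative. This proves (4.3).

A resolution within $H$ periods has probability at most $khH=k\lambda^n$, and $\delta^H\ge1-\lambda^n$. Taking expectations,

$$R(\sigma)\ge X\,(1-p-2Tk\alpha)+\gamma E[\nu\,1_{\mathcal E\setminus\mathcal G}]-O(\lambda).$$

By the Cauchy-Schwarz inequality, $E[\nu\,1_{\mathcal E\setminus\mathcal G}]\ge E\nu-\sqrt{pE\nu^2}$. The claim follows. $\square$

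It remains to choose the parameters. Take $\alpha$ so that $(2Tm+1)2Tk\alpha<g/4$. This fixes $E\nu^2$. Next take $N$, and then $G$, so large that the terms involving $p$ and $p_G$ in the two claims total less than $g/4$. This is possible because, for fixed $N$, the coefficient of $p_G$ in Claim 4.3 is polynomial in $G$. Take $\pi$ from Lemma 4.2. Finally, take $\lambda$ so small that the $O(\lambda)$ terms, which are uniform over strategies and histories, total less than $g/4$.

Then $R(\sigma)>R(\sigma^*)$ whenever the first action of $\sigma$ is not proper. This completes the proof of Theorem 4.1. $\square$

**Remark** The Gittins index of an untried candidate is at least $\alpha\bar r/(h+\alpha\delta)$, as is seen by playing it once and keeping it forever if it is viable. This bound tends to $\bar r\ge1-\epsilon$. Signal arms have index at most $\epsilon$. So when $j=b$, a proper action contains *none* of the $k$ arms of highest index. The case $b=0$ gives this conclusion for every $k\ge2$.

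# 5 Temporary and Prolonged Idleness

## 5.1 The Value of One Extra Play

Consider a problem with $m$ plays, more than $m$ arms, all of them ordinary, and value function $V_m$. The value of one additional play, available in the first period only, is

$$\Gamma(x)=\max_{|C|=m+1}\{r(x,C)+\delta EV_m(x')\}-V_m(x).$$

No play can earn more than $1$ in expectation. Nevertheless, the extra play can be worth nearly as much as an entire period of the best possible rewards.

**Corollary 5.1** *For $m\ge2$, the supremum of $\Gamma$ over all such problems, discount factors and states equals $m$. It is unchanged if the arms are required to be classical.*

**Proof** Postponing one arm of $C$ by a period and using Lemma 3.1 gives $\Gamma\le(1-\delta)+\delta m\le m$.

For the converse, fix $s\in(1,m)$. Take the problem of Theorem 4.1 with $k=m+1$, $b=j=1$ and $s_1=s$. Suppose its ordinary arms had $\Gamma\le s$ at every state. Then $s/(1-\delta)+V_m$ would solve its Bellman equation, with a maximizer containing the dominant arm at every state. This contradicts Theorem 4.1. $\square$

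## 5.2 The Share of Idle Time

The spell in Theorem 4.1 may be as long as we please. The next result shows that it cannot be made permanent if the dominant arm pays more than $1+\ln k$.

**Theorem 5.2** *Suppose there is one dominant arm, with reward $s$. Under any optimal strategy,*

$$\phi:=(1-\delta)\sum_{t\ge0}\delta^t\Pr(\text{the dominant arm is idle in period }t)\ \le\ \frac{\ln k}{s-1}.$$

**Proof** Let $\sigma$ be optimal. Mark each ordinary arm independently with probability $u=(\ln k)/k$. We define a strategy $\sigma'$ that plays the dominant arm in every period and simulates $\sigma$ round by round. It actually plays the unmarked arms, and it generates the transitions of marked arms privately. The simulated history has the same law as under $\sigma$, and is independent of the marks.

A round with at most $k-1$ unmarked ordinary arms takes one period. A round with $k$ such arms is *split* over two periods. Let $N_t$ count the split rounds up to and including round $t$. Then

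$$(1-\delta)E\sum_t\delta^tN_t=\sum_t\delta^t\Pr(\text{round }t\text{ is split})=\frac{(1-u)^k\phi}{1-\delta}\le\frac{\phi}{k(1-\delta)}.$$

The ordinary rewards in a round total at most $k$. Dropping the marked arms therefore costs at most $uk/(1-\delta)$. The other ordinary rewards of round $t$ are collected by period $t+N_t$. Since $\delta^{N_t}\ge1-(1-\delta)N_t$, the delays cost at most $\phi/(1-\delta)$. The additional plays of the dominant arm earn $s\phi/(1-\delta)$.

By Lemma 3.1, $W(\sigma')\le W(\sigma)$. Hence $s\phi\le\ln k+\phi$. $\square$

We have not determined whether a dominant arm with $s\le1+\ln k$ can optimally be left idle forever.

# A Proof of Lemma 4.2

Fix $\omega$ and consider the informed problem. There are finitely many $\omega$ and finitely many states, and their numbers do not depend on $\lambda$, so all estimates below are uniform. The idea of the proof is that the choice among viable candidates matters only if nearly all of them prove poor. The failed candidates then compete with the signal arms for a single free play.

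At a state $x$, let $A$ be the set of unresolved viable candidates, and $c$ the number of candidates known to be good. Define

$$U(x)=\frac{S+m\gamma+c(1-\gamma)}{h},\qquad \ell(x)=h\,[U(x)-V_\omega(x)].$$

Each member of $A$ that is played raises $c$ with probability $\lambda h(1-\epsilon)$. Using (4.1) and $|C|=b+m$, we obtain

$$U(x)-r(x,C)-\delta EU(x')=L(x,C).$$

Thus $\ell(x)$ is $h$ times the least attainable expected discounted loss, and $0\le\ell\le\Lambda$. Moreover,

$$\Delta(x,C)=L(x,C)-\ell(x)+\frac\delta h\,E[\ell(x')-\ell(x)].\tag{A.1}$$

The state changes with probability at most $kh$, so $\Delta\le(k+1)\Lambda$. This is the first assertion of the lemma.

**Lemma A.1** *If $c\le m$ and $d=|A|+c\ge m-1$, then $\ell(x)=O(\lambda^{d-m+1})$. If also $d\ge m$, then $\Delta(x,C)=L(x,C)+O(\lambda)$ for every $C$.*

**Proof** Let $\ell_d$ be the maximum of $\ell$ over states with $c\le m$ and $|A|+c=d$, whatever the states of the signal arms. For $d\ge m$, play all dominant arms, all candidates known to be good, and $m-c$ members of $A$. This has zero loss and keeps $c\le m$. It leaves $d$ unchanged until some candidate proves poor.

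In any period, the probability that one candidate proves poor is at most $m\lambda h$, and the probability that several do is $O(h^2)$. Summing over periods with discounting gives $\ell_d\le m\lambda\ell_{d-1}+O(h)$. Since $h=\lambda^{2n}$, the first statement follows by induction.

For the second, use (A.1). We have $\ell(x)=O(\lambda)$, and also $\ell(x')=O(\lambda)$ if only signal arms are resolved. A candidate is resolved with probability $O(\lambda h)$. $\square$

This proves part (a) of Lemma 4.2. For part (b), call a state *basic* if $c=0$ and no signal arm is resolved. At such a state, let $M$ be the largest mean among the candidates known to be poor, with $M=0$ if there are none. Write $a_i=a(i,z_i)$, and define

$$B(M)=M+\int_M^\infty\left(1-4^{-\#\{i\,:\,a_i>y\}}\right)dy.\tag{A.2}$$

The function $B$ is convex and piecewise linear. Its slope jumps exactly at the points $a_i$.

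**Lemma A.2** *At a basic state with $|A|=m-1$, we have $\ell(x)=\bar r-B(M)+o(1)$.*

**Proof** Replace the members of $A$ by arms with the constant reward $\bar r$. The two problems coincide until one of these candidates is resolved, and the expected discount factor at that date is $O(\lambda)$. So $hV_\omega(x)$ changes by $O(\lambda)$.

There are now $k-1$ constant arms paying more than $\epsilon$, and all other rewards lie in $[0,\epsilon]$. Divide rewards by $\epsilon$ and apply Theorem 3.2 with $k-1$ dominant arms. It shows that these arms are always played. What remains is a single-play problem among the signal arms and constant arms, the best of which pays $M$.

Let $\kappa=\delta h/(1-\delta(1-h))=\delta/(1+\delta)$ be the expected discount factor at the resolution of a continuously played signal arm. Note that $\kappa\to1/2$. The index of signal arm $i$ is attained by stopping when its mean is found to be $0$. It equals $\frac34a_i/(1-\kappa/2)$, which tends to $a_i$.

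By the Gittins-Jones Theorem, the signal arms whose indices exceed $M$ are tried in decreasing order of $a_i$, until one is found to have a positive mean. If none does, $M$ is received forever. Trying arm $i$, with normalized continuation value $v$ after a failure, has normalized value

$$\tfrac34a_i+\tfrac\kappa2v\ \longrightarrow\ \tfrac34a_i+\tfrac14v.$$

Iterating this from $v=M$ gives (A.2). Hence $hV_\omega(x)\to S+(m-1)\bar r+B(M)$, while $hU(x)\to S+m\bar r$. $\square$

Let $Y_i$ denote the mean of candidate $i$, given that it is poor. Define $Q(A,M)=\bar r-B(M)$ when $|A|=m-1$. For larger $A$, define

$$Q(A,M)=\min_{F\subseteq A,\ |F|=m}\ \sum_{i\in F}E\,Q(A\setminus\{i\},M\vee Y_i).\tag{A.3}$$

**Lemma A.3** *At a basic state with $|A|=m-1+t$, where $t\ge0$, we have $\ell(x)=(\epsilon\lambda)^t[Q(A,M)+o(1)]$. If $t\ge1$, the action consisting of the dominant arms and a set $F\subseteq A$ of size $m$ has regret*

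$$(\epsilon\lambda)^t\Big[\sum_{i\in F}E\,Q(A\setminus\{i\},M\vee Y_i)-Q(A,M)+o(1)\Big].$$

**Proof** We use induction on $t$. The case $t=0$ is Lemma A.2. Let $t\ge1$.

An action that is not of the stated form either leaves a dominant arm idle or plays a low arm. Its loss is bounded away from zero, so by Lemma A.1 it is not optimal for small $\lambda$.

An action of the stated form has zero loss. Let $x^i$ be the random state reached when candidate $i$ alone is resolved and proves poor. Then (A.1) gives

$$\Delta=-\ell(x)+\epsilon\lambda\sum_{i\in F}E\,\ell(x^i)+O(\lambda^{t+1}).$$

To justify the error term, note that $\ell(x)=O(\lambda^t)$ by Lemma A.1. The same bound holds after one candidate proves good, because this leaves $d$ unchanged. Both quantities are multiplied by $O(\lambda)$ in the last term of (A.1). Multiple resolutions, and the factor $\delta(1-\lambda h)^{m-1}$, contribute $O(h)$.

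Apply the induction hypothesis to $\ell(x^i)$. Since the least regret is zero, both statements follow. $\square$

**Lemma A.4** *Suppose $|J|\ge m$. For all sufficiently small $\pi>0$, if $i\in J$ is matched and $l\in J$ is not, then*

$$E\,Q(J\setminus\{i\},Y_i)<E\,Q(J\setminus\{l\},Y_l).$$

**Proof** In this proof, $O(\cdot)$ refers to $\pi\to0$. For each candidate $i$, put $\beta_i=[EB(Y_i)-B(0)]/\pi$. This number does not depend on $\pi$.

For $a\in\{\eta,\dots,P\eta\}$, let $e(a)=\frac12B(a-\eta)+\frac12B(a+\eta)-B(a)$. By (A.2), $e(a)>0$ if $a$ corresponds to a signal arm paired with its true label, and $e(a)=0$ otherwise. For a candidate at the leaf $w$, $\beta_i$ equals a constant independent of $w$, minus

$$\frac1P\sum_{(i',q)\text{ excluded by }w}e(a(i',q)).$$

This sum vanishes at the true leaf and is positive at every other leaf. Hence $\beta_i>\beta_l$ when $i$ is matched and $l$ is not.

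Define $\Psi(A)=\sum_{v\in A}\beta_v$ when $|A|=m-1$. For larger $A$, define

$$\Psi(A)=\frac1m\min_{F\subseteq A,\ |F|=m}\ \sum_{v\in F}\Psi(A\setminus\{v\}).$$

Let $|A|=m-1+t$. Induction in (A.3) first gives $Q(A,M)=m^t[\bar r-B(M)]+O(\pi)$ for every $M$. Use this estimate on the event, of probability $\pi$, that a pair is drawn in generating $Y_v$. A second induction then gives

$$Q(A,0)=m^t\Big[\bar r-B(0)-\pi\sum_{v\in A}\beta_v+\pi\Psi(A)\Big]+O(\pi^2),$$

together with the following, for $t\ge1$ and $i\in A$:

$$E\,Q(A\setminus\{i\},Y_i)=m^{t-1}\Big[\bar r-B(0)-\pi\sum_{v\in A}\beta_v+\pi\Psi(A\setminus\{i\})\Big]+O(\pi^2).$$

It therefore suffices to prove that $\Psi(J\setminus\{i\})<\Psi(J\setminus\{l\})$. We show, more generally, that

$$\Psi(A\cup\{l\})<\Psi(A\cup\{i\})\qquad\text{whenever }A\subseteq J\setminus\{i,l\}\text{ and }|A|\ge m-2.$$

For $|A|=m-2$, this is the inequality $\beta_l<\beta_i$. For larger $A$, take a minimizing set $F$ for $A\cup\{i\}$. Use the same set for $A\cup\{l\}$, with $l$ in place of $i$ if $i\in F$. The term belonging to $i$ or $l$, if present, is $\Psi(A)$ in both sums. Every other term is strictly smaller for $A\cup\{l\}$, by induction. There is at least one such term because $m\ge2$. $\square$

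To finish, fix a $\pi$ for which Lemma A.4 holds for every $\omega$ with $|J|\ge m$. Suppose that $\omega$ has at least $m$ viable matched candidates. The state $x^0$ is basic, with $A=J$, $M=0$ and $1\le t=|J|-m+1\le n-1$.

An action with positive loss has regret bounded away from zero, by Lemma A.1. An action with zero loss that includes an unmatched candidate has regret at least a positive constant times $\lambda^t\ge\lambda^{n-1}$, by Lemmata A.3 and A.4. The remaining actions consist of the dominant arms and $m$ viable matched candidates. They have equal regret by symmetry, and that regret is zero because some action is optimal. This proves part (b). $\square$
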